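# The Exact Cost of Long Memory for Global Main Effect Loadings under Covariance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multilevel main effects matrix factor model (MMEFM) of Liu, Lam and Cen (2026), the squared error bounds for the loadings contain a term $R(T,d)$. It equals $T^{-1}$, $T^{-1}\log T$ or $T^{4d-2}$ according as the largest memory parameter $d$ is below, at or above $1/4$. We determine how much of this term is unavoidable for the global main effect loadings.

Let the global and local factors be independent linear processes whose autocovariances are bounded by fixed multiples of $h^{2d_g-1}$ and $h^{2d_f-1}$. Assume separated loading spaces, factors that dominate the averaged noise, and boundedly many breaks in the local factors. Then the memory term of the minimax rate is exactly $R(T,d_*)$, logarithm included, where $d_*=\min\{d_g,(d_g+d_f)/2\}$. The lower bound uses Gaussian processes built from character sums, and it holds even if the global factor is observed and all spectra are known. A frequency-trimming estimator attains it without knowing $d_g$ or $d_f$.

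We also show that dropping piecewise stationarity can change the exponent. For the sample-orthogonalized loadings of Liu, Lam and Cen, we give examples that match their memory terms when separation is required only in the group being estimated.

## 1 Introduction

Multilevel factor models split grouped time series into global and local components; see Choi et al. (2018) for vectors and Zhang et al. (2023) for matrices. Liu, Lam and Cen (2026), hereafter LLC, add global and local main effects to the matrix model and allow the factors to have long memory and breaks. With pervasive factors, their bound on the squared error of a global main effect loading space is $R(T,d_g\vee d_f)$, where $d_g$ and $d_f$ are the global and local memory parameters. This bound becomes arbitrarily slow as either parameter approaches $1/2$. They give no lower bound.

Earlier work suggests that the slow rate is an artefact of sample cross-moments. Independent long-memory series have large sample correlations (Tsay and Chung, 2000), but weighted and generalized least squares restore root-$T$ consistency for fixed processes under regularity conditions (Robinson and Hidalgo, 1997; Hidalgo and Robinson, 2002). Estimation in single-level factor models with long memory is studied by Wen and Hurvich (2026) and Ammon, Hartl and Tschernig (2026). The minimax bounds for shared and individual components of Yang and Ma (2025) and Song, Yang and Ma (2026) concern deterministic signals in white noise, so memory does not enter them.

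We show that part of the slow rate is real once memory is measured, as in LLC's proofs, by a bound on the autocovariances. Put $\bar d=(d_g+d_f)/2$. For pervasive factors, and under the assumptions of Section 4.1, the results are as follows.

| Setting | Squared error |
|---|---|
| Upper bound of LLC | $R(T,d_g\vee d_f)$ |
| Covariance decay alone, with $\bar d>1/4$ and enough columns (Theorem 3) | $R(T,\bar d)$, minimax |
| Covariance decay and boundedly many breaks (Theorems 1 and 2) | $R(T,d_g\wedge\bar d)$, minimax |
| The same, with a fixed bound on the global filter (Theorem 2) | $O_P(T^{-1})$ |

With boundedly many breaks, local memory beyond the global memory costs nothing. When $d_g=d_f$, LLC's rate cannot be improved, even by its logarithm. In particular, the root-$T$ rate of generalized least squares is not uniform over covariance decay classes. We are not aware of an earlier lower bound of this kind, even for simple regression.

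The construction is easiest to describe when $d_g=d_f=d>1/4$. Both factors have the same $K\asymp T^{2-4d}$ narrow spectral peaks. The peaks are placed so that the autocovariances cancel down to $K^{-1/2}\asymp T^{2d-1}$, yet the sample contains only about $K$ effective observations.

The peak locations come from Andersson's (2008) solution of a power sum problem, which rests on Katz (1989). Thin sets with fast Fourier decay go back to Salem (1951) and, at the critical exponent, to Ivashev-Musatov (1957). We add an information bound for two unequal decay rates, and a mixture over scales that produces the logarithm. The estimator is a band spectrum regression (Hannan, 1963; Engle, 1974) whose band is read off another group's periodogram.

The table concerns loadings identified by independence of the global and local factors. LLC pass to a sample-orthogonalized version, which is a different target. Theorem 4 treats that target when separation is required only in the group being estimated.

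Section 2 fixes notation, Section 3 gives the model and the estimator, and Section 4 states the results. All proofs are in Appendices A and B.

## 2 Notations

We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the spectral norm, $\sigma_i$ for the $i$th largest singular value, and $M_p=I_p-p^{-1}\mathbf 1\mathbf 1'$. The loss is $\mathcal D(A,B)=\|P_A-P_B\|$, where $P_A$ projects onto the column space of $A$. As in LLC,
$$R(T,d)=\begin{cases}T^{-1},&d<1/4,\\ T^{-1}\log T,&d=1/4,\\ T^{4d-2},&1/4<d<1/2,\end{cases}$$
so that
$$\sum_{|h|<T}(1+|h|)^{2d+2d'-2}\asymp T\,R\big(T,(d+d')/2\big).\tag{2.1}$$
Implied constants depend only on quantities declared fixed. All $O_P$ and $o_P$ statements are uniform over the class under discussion.

We call $\rho$ a *lower rate* for a loading $A$ over a class if there is $c>0$ such that, for all large $T$,
$$\inf_{\hat A}\ \sup_{P}\ P\{\mathcal D^2(\hat A,A)\ge c(1\wedge\rho)\}\ge 1/5 .$$
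The infimum is over all estimators based on all groups.

## 3 Model and Estimation

For $m\in[M]$ and $t\in[T]$, the MMEFM is the $p_m\times q_m$ matrix series
$$Y_t^{(m)}=c_t^{(m)}\mathbf 1\mathbf 1'+a_t^{(m)}\mathbf 1'+\mathbf 1b_t^{(m)\prime}+\mathbf Q_m\mathbf G_t\mathbf J_m'+\mathbf R_m\mathbf F_t^{(m)}\mathbf C_m'+E_t^{(m)},$$
with row main effects $a_t^{(m)}=A_{1m}\alpha_t+A_{2m}\alpha_t^{(m)}$. The global factor $\alpha_t$ has $r_1$ coordinates and the local factor $\alpha_t^{(m)}$ has $r_2^{(m)}$. The vector $b_t^{(m)}$ and all loading columns sum to zero. Hence
$$\hat a_t^{(m)}:=q_m^{-1}M_{p_m}Y_t^{(m)}\mathbf 1=A_{1m}\alpha_t+A_{2m}\alpha_t^{(m)}+\varepsilon_t^{(m)},\qquad \varepsilon_t^{(m)}=q_m^{-1}M_{p_m}E_t^{(m)}\mathbf 1.\tag{3.1}$$

Column main effects are treated by transposition. The upper bounds use only (3.1). In the lower bounds, the remaining components may have any fixed law independent of the row effects and the errors.

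### 3.1 Identification

The column space of $A_{1m}$ is identified by uncorrelatedness of the factors, as in Condition 6 of Zhang et al. (2023). LLC's condition (IC2) asks instead for $\sum_t\alpha_t\alpha_t^{(m)\prime}=0$. They arrange this by replacing $A_{1m}$ with the random matrix
$$A_{1m}^\circ=\Big(\sum_ta_t^{(m)}\alpha_t'\Big)\Big(\sum_t\alpha_t\alpha_t'\Big)^{-1}.\tag{3.2}$$
For pervasive factors, Lemma 1(b) below gives $\mathcal D^2(A_{1m}^\circ,A_{1m})=O_P(R(T,\bar d))$. Their bound $R(T,d_g\vee d_f)$ therefore applies to both targets.

### 3.2 Estimation

The estimator needs only the ranks and an upper bound $S$ on the number of stationary segments. Cut $[T]$ into $2S-1$ consecutive blocks of the largest possible common odd length $L=2\ell-1$, and discard the remainder.

Within a block, label the times $1,\dots,L$ and take the taper $\eta_t\propto1-|t-\ell|/\ell$ with $\sum_t\eta_t^2=1$. For vector series $x,y$ and a symmetric set $\Omega\subset[-1/2,1/2]$, define
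$$\tilde x(\omega)=\sum_t\eta_tx_te^{-2\pi i\omega t},\qquad\langle x,y\rangle_\Omega=\int_\Omega\tilde x\,\tilde y^*\,d\omega .$$
The latter is a real matrix. Over all frequencies it equals $\langle x,y\rangle=\sum_t\eta_t^2x_ty_t'$. With $\|x\|_\eta^2=\operatorname{tr}\langle x,x\rangle$, we have $\|\langle x,y\rangle_\Omega\|\le\|x\|_\eta\|y\|_\eta$.

**Algorithm 1** (Trimmed estimator of $A_{1m}$). Fix a group $n\ne m$ and carry out Steps 1–3 on each block.

1. For $s\in\{m,n\}$, let $D_s$ and $U_s$ hold the leading $k_s=r_1+r_2^{(s)}$ eigenvalues and eigenvectors of $\langle\hat a^{(s)},\hat a^{(s)}\rangle$. Set $W_s=D_s^{-1/2}U_s'$ and $z_t^{(s)}=W_s\hat a_t^{(s)}$.
2. The periodogram $\Pi=\|\tilde z^{(n)}\|^2$ integrates to $k_n$. For $j\in[4k_n]$, let $\Omega_j$ be the sublevel set of $\Pi$ with $\int_{\Omega_j}\Pi=j/4$. If $\Pi$ is constant, use a centred interval.
3. Let $\hat\jmath$ be the least $j$ with $\sigma_{r_1}(\langle z^{(m)},z^{(n)}\rangle_{\Omega_j})\ge1/2$. The block estimate consists of the leading $r_1$ left singular vectors of $\langle\hat a^{(m)},z^{(n)}\rangle_{\Omega_{\hat\jmath}}$. It is arbitrary if some step is undefined.
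4. Let $\hat A_{1m}$ be the block estimate whose $S$th smallest distance to the $2S-1$ block estimates, itself included, is least.

The sets in Step 2 exist because $\Pi$ is an even trigonometric polynomial. Step 4 is the median device of Nemirovski and Yudin (1983).

## 4 Assumptions and Theoretical Results

### 4.1 Assumptions

Fix $M\ge2$, positive ranks, $S\ge1$, $C_0\ge4$ and $d_g,d_f\in(0,1/2)$. Let all $p_m,q_m\to\infty$ with $T$.

* **(L)** (Strength and separation) For each $m$, the singular values of $(p_m^{-\gamma/2}A_{1m},\,p_m^{-\gamma_m/2}A_{2m})$ lie in $[C_0^{-1},C_0]$, where $\gamma,\gamma_m\in(1/2,1]$. Moreover $\delta^2:=\max_mp_m^{1-(\gamma\wedge\gamma_m)}/q_m\to0$.
* **(E)** (Errors) For each $m$, the array $(E^{(m)}_{t,ij})_{t,i,j}$ is centred, and its covariance matrix has spectral norm at most $C_0$.
* **(F)** (Factors) The $M+1$ factor series and the $M$ error series are mutually independent. The entries of each factor series are linear combinations of independent standardized variables with fourth moments at most $C_0$. Each factor has variance matrix at least $C_0^{-1}I$ at every time, and
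$$\|\mathbb E\alpha_s\alpha_t'\|\le C_0(1+|s-t|)^{2d_g-1},\qquad\|\mathbb E\alpha_s^{(m)}\alpha_t^{(m)\prime}\|\le C_0(1+|s-t|)^{2d_f-1}.$$
* **(P)** (Breaks) For each $m$, $[T]$ splits into at most $S$ unknown intervals, on each of which $\alpha^{(m)}$ is second-order stationary.

Let $\mathcal P$ be the class satisfying all four assumptions, and $\mathcal P^+$ the class without (P). Write $\nu_m=p_m^{\gamma_m-\gamma}$ for the relative local strength, and $d_*=d_g\wedge\bar d$.

Assumption (L) corresponds to LLC's (ME1), the separation in (S1) and the dimension conditions in (R1). Their Lemma 1 implies (E), but we assume independent errors across groups where they assume uncorrelated ones.

LLC's class $\mathcal G_T$ consists of processes of the form $\sum_{w\ge0}\psi(w)x_{t-w}$ on each of boundedly many segments, with i.i.d. innovations, $\psi(0)=1$ and $w^{1-d}\psi(w)$ convergent. Each such process satisfies the conditions on a single series in (F) and (P) for some $C_0$ and $S$. A minimax statement needs a uniform constant somewhere, and we place it on the autocovariances.

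### 4.2 The minimax rate

The lower bound rests on the following example. The quantity $\mathcal I$ is the Fisher information for $\theta$ in the regression $y_t=\theta g_t+f_t$, $t\in[T]$.

**Proposition 1** (Least favourable factors). *For all large $T$ there are stationary Gaussian scalar processes $g,f$ in $\mathcal G_T$, with memory parameters $d_g,d_f$ and variances at least $1/2$, with the following properties. At every lag $h\ge0$, their autocovariances are at most $2(1+h)^{2d_g-1}$ and $2(1+h)^{2d_f-1}$ in absolute value. Their covariance matrices over $[T]$ satisfy*
$$\mathcal I:=\operatorname{tr}(\Gamma_f^{-1}\Gamma_g)\lesssim1/R(T,d_*).$$

**Theorem 1** (Lower bound). *For each $m$,*
$$\rho_m:=\nu_mR(T,d_*)+\frac{p_m^{1-\gamma}}{Tq_m}$$
*is a lower rate for $A_{1m}$ over $\mathcal P$. This remains true if the errors are i.i.d. $N(0,1)$, the factors are stationary Gaussian members of $\mathcal G_T$ with known laws, and $\alpha_1,\dots,\alpha_T$ are observed.*

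**Theorem 2** (Adaptive upper bound). *Let $\hat A_{1m}$ be given by Algorithm 1.*

*(a) Over $\mathcal P$, $\mathcal D^2(\hat A_{1m},A_{1m})=O_P(\rho_m)$.*

*(b) Suppose also that $\alpha_t=\sum_{w\ge0}\psi_t(w)\xi_{t-w}$, where the entries of the $\xi_t$ are the standardized variables in (F), and $|\psi_t(w)|\le C_1(1+w)^{d_g-1}$ for a fixed $C_1$. Then $R(T,d_*)$ may be replaced by $T^{-1}$ in (a).*

**Remark 1.** Part (b) covers every fixed global filter in $\mathcal G_T$. When $d_*\ge1/4$, the process in Proposition 1 must therefore change with $T$. This is why Theorem 1 does not contradict the root-$T$ results cited in Section 1.

### 4.3 The role of piecewise stationarity

When $d_f>d_g$, the gain from $\bar d$ to $d_g$ is due to (P).

**Theorem 3** (Nonstationary factors). *Let $\bar d>1/4$. Then*
$$\rho_m^+:=\nu_mR(T,\bar d)+\frac{p_m^{1-\gamma}}{Tq_m}$$
*is a lower rate for $A_{1m}$ over $\mathcal P^+$. If $\delta^2R(T,d_f)\lesssim R(T,\bar d)$, some estimator has squared error $O_P(\rho_m^+)$ over $\mathcal P^+$.*

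For example, take pervasive factors with $d_g=0.2$, $d_f=0.45$ and all $q_m\ge\sqrt T$. LLC's bound is $T^{-0.2}$. The minimax rate is $T^{-0.7}$ over $\mathcal P^+$ and $T^{-1}$ over $\mathcal P$.

### 4.4 The sample-orthogonalized loadings

Let $\mathcal P_m^\circ$ be defined like $\mathcal P$, with one change for groups $n\neq m$. There, the singular value bounds in (L) apply to $A_{1n}$ and $A_{2n}$ separately, and $(A_{1n},A_{2n})$ need only have full column rank. Put $\nu_-=\min_{n\ne m}\nu_n$.

**Theorem 4** (Sharpness of the strength trade-off). *Let all main effect ranks be one and $d_g=d_f=d$. Assume $R(T,d)(\nu_m\vee\nu_m^{-1})(1\vee\nu_-)\le1$. Then, over $\mathcal P_m^\circ$,*

* *$R(T,d)\,\nu_m\nu_-$ is a lower rate for $A_{1m}^\circ$;*
* *$R(T,d)\,\nu_-/\nu_m$ is a lower rate for $A_{2m}$.*

**Remark 2.** The rate condition follows from LLC's (R1) for large $T$. If the $\nu_n$, $n\ne m$, have a common order, these two rates are exactly the memory terms in the loading bounds of their Theorems 3 and 4. Those theorems assume separation in every group, but the proofs for group $m$ use it only in group $m$.

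If all groups are separated, noise-free data with linearly independent factor paths determine the span of $A^\circ_{1m}$, by intersecting the groups' factor spaces. We claim no memory lower bound for $A_{1m}^\circ$ in that case.

## A Proof of Theorems

We drop the subscript $m$ from $p_m,q_m,\nu_m$. We use Pinsker's inequality, Fano's inequality and the two-point bound (Tsybakov, 2009, Chapter 2). The last says that if two targets are $2\Delta$ apart, any estimator errs by at least $\Delta$ with probability at least $(1-\mathrm{TV})/2$ under one of the two laws.

***Proof of Theorem 1.*** In every group, take the normalized loading columns in (L) to be orthonormal and orthogonal to $\mathbf 1$. Take i.i.d. $N(0,1)$ errors. Let the global and local factor coordinates be independent copies of the processes $g$ and $f$ of Proposition 1. Let $v_1,v_2$ be the first normalized columns of $A_{1m},A_{2m}$, and write $g,f$ for their factors.

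*First term.* Let $P_\theta$ be the law obtained on replacing $v_1$ by $v_1+\theta v_2$. For $|\theta|\le1/2$, (L) still holds. The two factors enter $a_t^{(m)}$ through
$$p^{\gamma/2}\big\{v_1g_t+\sqrt\nu\,v_2\,(f_t+\theta\nu^{-1/2}g_t)\big\}.\tag{A.1}$$
Thus the data and $\alpha$ are a fixed function of $(g,\,f+\theta\nu^{-1/2}g)$ and of independent variables whose law is free of $\theta$. Conditioning on $g$,
$$\mathrm{KL}(P_\theta,P_0)\le\frac{\theta^2}{2\nu}\,\mathbb E\,g'\Gamma_f^{-1}g=\frac{\theta^2\mathcal I}{2\nu}.$$
Take $\theta^2=\frac14(1\wedge\nu/\mathcal I)$, so that $\mathrm{TV}\le1/4$. The loading spaces are $\theta/\sqrt{1+\theta^2}$ apart. By Proposition 1, $\nu R(T,d_*)$ is a lower rate.

*Second term.* The orthogonal complement of $\mathbf 1$ and the columns of $A_{1m},A_{2m}$ has dimension $p'=p-k_m-1$. Its unit ball contains $2^{p'}$ points $w$ at mutual distances at least $1/2$. Replace $v_1$ by $v_1+\theta w$, where $\theta^2=\frac14\{1\wedge p^{1-\gamma}/(Tq)\}$.

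The resulting loading spaces are at least $2\theta/5$ apart. Conditioning on all factors, each law has divergence at most $Tqp^\gamma\theta^2\le p/4$ from $P_0$. By Fano's inequality, the error probability is at least $1-(p/4+\log2)/(p'\log2)$, which exceeds $1/2$ for large $p$. Taking the larger of the two lower rates completes the proof. $\square$

***Proof of Theorem 2.*** Consider first a block on which $\alpha^{(m)}$ is stationary. Write $z=z^{(n)}$, $\langle\cdot,\cdot\rangle_j=\langle\cdot,\cdot\rangle_{\Omega_j}$ and $\tau_j=\sup_{\Omega_j}\Pi$. We use $H_s$, $O_s$ and $u$ from Lemma 2.

*Step 1: the error terms.* The series $z$ and the sets $\Omega_j$ are independent of $(\alpha^{(m)},\varepsilon^{(m)})$. Let $\varphi$ be as in Lemma 3 and put $V=\int\Pi\varphi$. Lemmas 3 and 1(c), with the conditional Markov inequality, give
$$\|\langle\alpha^{(m)},z\rangle_j\|^2=O_P(1)\,\frac{\tau_j\wedge V}{T},\qquad\|\langle\varepsilon^{(m)},z\rangle_j\|^2=O_P\Big(\frac{p}{Tq}\Big).\tag{A.2}$$
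These hold simultaneously for the boundedly many $j$. By Lemma 2,
$$\Pi\le2\|H_n\|^2\big(\|\tilde\alpha\|^2+\|\tilde\alpha^{(n)}\|^2\big)+2\|W_n\|^2\|\tilde\varepsilon^{(n)}\|^2 .$$
Integrate against $\varphi$. Lemma 1(a) and (c), Parseval's identity and (2.1) yield
$$V/T=O_P\{R(T,\bar d)+R(T,d_f)\}=o_P(1).\tag{A.3}$$

*Step 2: the global factor is spread over many frequencies.* Let $\Theta=TR(T,d_g)$ in case (a) and $\Theta=1$ in case (b). We claim that for each $\epsilon>0$ there is a constant $K$ such that, for large $T$, with probability at least $1-\epsilon$,
$$\int_\Omega\|\tilde u\|^2\le1/8\quad\text{for every }\Omega\text{ of measure at most }k_n/(K\Theta).\tag{A.4}$$
With probability tending to one, $\|\tilde u\|^2\le2C_0\|\tilde\alpha\|^2$. In case (a), the claim then follows from Lemma 1(a) and
$$\int_\Omega\|\tilde\alpha\|^2\le|\Omega|^{1/2}\Big(\int\|\tilde\alpha\|^4\Big)^{1/2}.$$

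In case (b), truncate the filter at a fixed lag $w_0$. The remainder has expected squared $\eta$-norm at most $r_1C_1^2\sum_{w>w_0}w^{2d_g-2}$, which is as small as we wish. The truncated series has bounded variance and no correlation beyond lag $w_0$. The proof of Lemma 1(a) therefore bounds the expected integral of the fourth power of its transform by $O(w_0)$, and the same inequality applies to it.

*Step 3: the selected band has no high peaks.* Work on the event (A.4). Let $j^*$ be the largest $j$ with $\tau_j\le K\Theta$. If there is none, put $j^*=0$ and $\Omega_0=\varnothing$. If $j^*=4k_n$, the complement of $\Omega_{j^*}$ is null. Otherwise it has two parts.

* On $\Omega_{j^*+1}\setminus\Omega_{j^*}$, $\Pi$ integrates to $1/4$. By Lemma 2, $\|\tilde u\|^2$ integrates to at most $1/4+o_P(1)$.
* Outside $\Omega_{j^*+1}$ we have $\Pi>K\Theta$, so this set has measure at most $k_n/(K\Theta)$ and (A.4) applies.

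Since $\langle u,u\rangle=I$, we get $\lambda_{\min}\langle u,u\rangle_{j^*}\ge5/8-o_P(1)$. Lemma 2 also gives
$$O_m'\langle z^{(m)},z\rangle_{j^*}O_n=\langle u,u\rangle_{j^*}+o_P(1),\qquad\|O_m\|,\|O_n\|=1+o_P(1).$$
So, outside an event of probability $\epsilon+o(1)$, we have $j^*\ge1$ and $j^*$ passes the test in Algorithm 1. Hence $\hat\jmath$ exists with probability tending to one, and $\tau_{\hat\jmath}=O_P(\Theta)$.

*Step 4: the block estimate.* By Lemma 2, (A.2) and (A.3),
$$1/2\le\sigma_{r_1}(\langle z^{(m)},z\rangle_{\hat\jmath})\le\|H_m\|\,\sigma_{r_1}(\langle\alpha,z\rangle_{\hat\jmath})+o_P(1).$$
Thus $1/\sigma_{r_1}(\langle\alpha,z\rangle_{\hat\jmath})=O_P(1)$. By (3.1),
$$\langle\hat a^{(m)},z\rangle_{\hat\jmath}=A_{1m}\langle\alpha,z\rangle_{\hat\jmath}+N,\qquad N=A_{2m}\langle\alpha^{(m)},z\rangle_{\hat\jmath}+\langle\varepsilon^{(m)},z\rangle_{\hat\jmath}.$$
Let $\hat U\hat\Sigma\hat V'$ be the leading rank-$r_1$ part of this matrix. Then $(I-P_{A_{1m}})\hat U=(I-P_{A_{1m}})N\hat V\hat\Sigma^{-1}$. With Weyl's inequality and $\mathcal D\le1$, this gives
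$$\mathcal D(\hat U,A_{1m})\le2\|N\|\big/\sigma_{r_1}(A_{1m}\langle\alpha,z\rangle_{\hat\jmath}).\tag{A.5}$$
Consequently
$$\mathcal D^2(\hat U,A_{1m})=O_P\Big(\nu\min\Big\{\frac\Theta T,\ R(T,\bar d)+R(T,d_f)\Big\}+\frac{p^{1-\gamma}}{Tq}\Big).$$
In case (b) the minimum is at most $1/T$. In case (a) it is $O(R(T,d_*))$: use the first entry if $d_f\ge d_g$, and the second if $d_f<d_g$.

*Step 5: breaks.* At most $S-1$ blocks contain a break of $\alpha^{(m)}$. Let $\Delta$ be the largest error among the other blocks, which number at least $S$. The selected estimate has $S$ block estimates within distance $2\Delta$, and one of them comes from a block without a break. Its error is therefore at most $3\Delta$. $\square$

***Proof of Theorem 3.*** *Lower bound.* The second term follows from Theorem 1. For the first we match moments, as in Lepski, Nemirovski and Spokoiny (1999).

Fix $k$ with $(k+1)(1/2-d_g\vee d_f)>1$. Gauss–Hermite quadrature gives a law on a bounded interval $[-b_0,b_0]$ with the first $k$ moments of $N(0,1)$. Put
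$$a=c\,T^{d_g-1/2},\qquad b=c\,T^{d_f-1/2},\qquad c^2=b_0^{-2}\wedge\{4\nu R(T,\bar d)\}^{-1/2}.$$
In the setting of (A.1), replace $g$ and $f$ by
$$g_t=x_t+a\xi w_t,\qquad f_t=y_t+b\xi'w_t .$$
Here $x,y$ are standard Gaussian white noises and $\xi,\xi'$ are random signs, all independent. For each fixed $w\in[-b_0,b_0]^T$, the series $g$ and $f$ are independent. They satisfy (F), because their covariances at nonzero lags are at most $T^{2d_g-1}$ and $T^{2d_f-1}$ in absolute value.

As a prior, draw the $w_t$ independently from the quadrature law. Given the signs, the pairs $(g_t,f_t)$ are then i.i.d. Expand the bivariate normal density in its mean to order $k$, with remainder in $L^1$. Since $k$ moments agree, making the $w_t$ standard normal changes the law of $(g,f)$ by $O(T(a+b)^{k+1})=o(1)$ in total variation.

With normal $w_t$, we have $f_t=\xi\xi'\theta_0g_t+\epsilon_t$, where $\theta_0=ab/(1+a^2)$ and $(g,\epsilon)$ is independent of the signs. Let $\theta=\sqrt\nu\,\theta_0$, so that $\theta\le1/2$ and $\theta^2\asymp1\wedge\nu R(T,\bar d)$.

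By (A.1), the data under $\pm\theta$ are generated from $(g,f\pm\theta_0g)$. This pair equals $(g,\epsilon)$ on the event $\xi\xi'=\mp1$, which has probability $1/2$. The two mixtures are thus within $1/2+o(1)$ in total variation. Their loading spaces are at least $\theta$ apart, and the two-point bound applies.

*Upper bound.* Use a single block, and write $z=z^{(n)}$. Let $\hat O$ hold the leading $r_1$ right singular vectors of $\Xi=\langle z^{(m)},z\rangle$. Estimate $A_{1m}$ by $\langle\hat a^{(m)},z\rangle\hat O$.

By Lemma 2, $\Xi O_n=O_m+O_P(\delta)$ and $\Xi'O_m=O_n+O_P(\delta)$. Hence $\Xi'\Xi O_n=O_n+O_P(\delta)$. By Lemmas 1(b) and 2, $\Xi$ is within $o_P(1)$ of a matrix of rank $r_1$, so $\sigma_{r_1+1}(\Xi)=o_P(1)$. With $P^\perp=I-\hat O\hat O'$,
$$\|P^\perp O_n\|\le\sigma_{r_1+1}^2(\Xi)\,\|P^\perp O_n\|+O_P(\delta).$$
Therefore $\bar O:=\hat O\hat O'O_n=O_n+O_P(\delta)$. With probability tending to one, replacing $\hat O$ by $\bar O$ leaves the estimated space unchanged.

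Now $\langle\alpha,z\rangle\bar O=\langle\alpha,\alpha\rangle^{1/2}+o_P(1)$, and
$$\langle\alpha^{(m)},z\rangle\bar O=\langle\alpha^{(m)},u\rangle+\langle\alpha^{(m)},\varepsilon^{(n)}\rangle W_n'O_n+\langle\alpha^{(m)},z\rangle(\bar O-O_n).$$
By Lemmas 1 and 2, its squared norm is $O_P\{R(T,\bar d)+\delta^2R(T,d_f)\}$. The second bound in (A.2) does not use (P). The argument for (A.5) now gives the result. $\square$

***Proof of Theorem 4.*** We rotate the global and local factors inside a fixed plane. Song, Yang and Ma (2026, Section 3.2) use such a rotation for deterministic signals.

Write $R=R(T,d)$, and let $O_\phi$ be the planar rotation by $\phi$. Let $\alpha$ and $\alpha^{(m)}$ be copies of $g$, and let the other local factors be copies of $f$, all independent. Take i.i.d. $N(0,1)$ errors. With $v_1,v_2$ orthonormal and orthogonal to $\mathbf 1$, set
$$(A_{1m},A_{2m})=p^{\gamma/2}(v_1,\sqrt\nu\,v_2)\,O_\phi,\qquad A_{2n}=\sqrt{\nu_n}A_{1n},\quad\|A_{1n}\|^2=p_n^\gamma\quad(n\ne m).$$
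We compare $\phi=0$ with $\phi^2=c_1R\nu_-$, where $c_1\le1/16$. The rate condition gives $\phi^2(\nu\vee\nu^{-1})\le1/16$, so (L) holds in group $m$.

Put $(x_t,y_t)'=O_\phi(\alpha_t,\alpha_t^{(m)})'$. The law of $(x,y)$ is free of $\phi$, and so is the map from $(x,y)$ to $a^{(m)}$. Group $n$ depends on $\phi$ only through $x\cos\phi+y\sin\phi+\sqrt{\nu_n}\,\alpha^{(n)}$. The joint laws of $(x,y)$ and the data therefore have divergence at most
$$\sum_{n\ne m}\frac{(1-\cos\phi)^2+\sin^2\phi}{2\nu_n}\,\mathcal I\le\frac{M\phi^2\mathcal I}{2\nu_-}\le\frac18$$
for small $c_1$, by Proposition 1.

Now tilt each $A_{2n}$ slightly so that $(A_{1n},A_{2n})$ has full rank. Because the errors are Gaussian, this changes both joint laws arbitrarily little. We obtain two members of $\mathcal P_m^\circ$ with $\mathrm{TV}\le1/3$. Their local loading spaces are $\gtrsim\phi/\sqrt\nu$ apart, which proves the second claim.

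For the first claim, let $\Sigma$ be the sample second moment matrix of $(x,y)$, divided by $\operatorname{Var}g_t$. By (3.2), $A_{1m}^\circ$ has coordinates in the basis $v_1,v_2$ proportional to
$$h_\phi=\operatorname{diag}(1,\sqrt\nu)\,\Sigma\,(\cos\phi,\sin\phi)'.$$
By Lemma 1(b), the event $\|\Sigma-I\|\le C\sqrt R$ has probability at least $0.9$ for a large constant $C$. On this event $\|h_0\|,\|h_\phi\|\lesssim1$, because $\nu R\le1$ and $\nu\phi^2\le1$. Also $\det(h_0,h_\phi)=\sqrt\nu\,\sin\phi\,\det\Sigma$. So the two targets, as functions of $(x,y)$, are at least $2\Delta$ apart on this event, for a deterministic $\Delta\asymp\sqrt\nu\,\phi$.

For any estimator, the two probabilities of an error below $\Delta$ therefore sum to at most $1+0.1+1/3$. One of the two error probabilities exceeds $1/5$. $\square$

## B Auxiliary Results and Proofs

We use the following result of Andersson (2008, Lemma 1), derived from Katz (1989). For every prime power $K$ and integer $B\ge2$, there are complex numbers $\zeta_1,\dots,\zeta_K$ of modulus one such that
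$$\Big|\sum_{k=1}^K\zeta_k^h\Big|\le(B-1)\sqrt K,\qquad1\le h\le K^B-2.\tag{B.1}$$

***Proof of Proposition 1.*** Put $\beta=1-2d_g$ and $\beta'=1-2(d_g\wedge d_f)$. Then $\beta'\ge\beta$ and $\beta+\beta'=2-4d_*$. We first construct autocovariances with the required trace bound and
$$\kappa_g(0)=\kappa_f(0)=1,\qquad|\kappa_g(h)|\le(1+h)^{-\beta},\qquad|\kappa_f(h)|\le(1+h)^{-\beta'}.\tag{B.2}$$
If $d_*<1/4$, take two white noises and go to Step 4.

*Step 1: construction.* Let $\mathcal N=\{T\}$ if $d_*>1/4$. If $d_*=1/4$, let $\mathcal N$ be the set of powers of two in $[\sqrt T,T]$. Put $J=|\mathcal N|$ and $B=\lceil3/\beta\rceil$, and let $\Lambda\ge1$ be a constant chosen below.

For $N\in\mathcal N$, take a power of two $K_N$ with
$$\Lambda^2N^{2\beta}/J^2\le K_N<2\Lambda^2N^{2\beta}/J^2.$$
Then $K_N^B\ge T^3/J^{2B}\ge T^2+2$ for large $T$. Take $\zeta_{N,k}$ from (B.1) and set $s_N(h)=K_N^{-1}\sum_k\operatorname{Re}\zeta_{N,k}^h$. Define
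$$\kappa_g(h)=\frac1J\sum_{N}e^{-h^2/N^2}s_N(h),\qquad\kappa_f(h)=\frac1J\sum_{N}N^{\beta-\beta'}e^{-|h|/N}s_N(h)+c_0\,1\{h=0\},$$
where $c_0\ge0$ makes $\kappa_f(0)=1$. Both sequences are positive semidefinite, being sums of products of such sequences.

*Step 2: decay.* For $1\le h\le T^2$, (B.1) gives $|s_N(h)|/J\le(B/\Lambda)N^{-\beta}$. Since $e^{-x^2}\le2e^{-x}$,
$$|\kappa_g(h)|\le\frac{2B}\Lambda\sum_NN^{-\beta}e^{-h/N},\qquad|\kappa_f(h)|\le\frac B\Lambda\sum_NN^{-\beta'}e^{-h/N}.$$
For $b>0$,
$$\sum_NN^{-b}e^{-h/N}\le h^{-b}\sup_{x>0}\sum_{j\in\mathbb Z}(2^jx)^be^{-2^jx},$$
and the supremum is finite. A large constant $\Lambda$ thus gives (B.2) for $h\le T^2$. For $h>T^2$, both autocovariances are at most $2e^{-\sqrt h}\le(1+h)^{-1}$ in absolute value.

*Step 3: information.* Define the $T\times T$ matrices
$$U_N=(e^{-|s-t|/N}),\qquad V_N=(e^{-(s-t)^2/N^2}),\qquad D_\zeta=\operatorname{diag}(\zeta,\dots,\zeta^T).$$
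Let $\zeta$ run over the $2K_N$ numbers $\zeta_{N,k}$ and $\bar\zeta_{N,k}$. Then
$$\Gamma_g=\sum_N\sum_\zeta\frac{D_\zeta V_ND_\zeta^*}{2JK_N},\qquad\Gamma_f\succeq N^{\beta-\beta'}\,\frac{D_\zeta U_ND_\zeta^*}{2JK_N}\succ0\quad\text{for each }(N,\zeta).$$
Inversion reverses the positive definite order, and $D_\zeta$ is unitary. Applying the matching lower bound on $\Gamma_f$ to each term of $\Gamma_g$ gives
$$\mathcal I\le\sum_N2K_NN^{\beta'-\beta}\operatorname{tr}(U_N^{-1}V_N).$$

The matrix $U_N$ is the correlation matrix of an AR(1) process with coefficient $\varrho=e^{-1/N}$. Hence $x'U_N^{-1}x=x_1^2+\sum_{t\ge2}(x_t-\varrho x_{t-1})^2/(1-\varrho^2)$, and
$$\operatorname{tr}(U_N^{-1}V_N)=1+(T-1)\frac{(1-\varrho)^2+2\varrho(1-e^{-1/N^2})}{1-\varrho^2}\le\frac{4T}N.$$
Here the numerator is at most $3/N^2$, the denominator is at least $1/N$, and $N\le T$. Therefore
$$\mathcal I\le\frac{16\Lambda^2T}{J^2}\sum_NN^{\beta+\beta'-1}.$$
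For $d_*>1/4$, the right side is $16\Lambda^2T^{2-4d_*}$. For $d_*=1/4$, it is $16\Lambda^2T/J\asymp T/\log T$.

*Step 4: membership of $\mathcal G_T$.* Multiply each autocovariance by $(1-|h|/h_0)_+$. This preserves (B.2) and positive semidefiniteness. By the Fejér–Riesz theorem, the result is the autocovariance of a finite moving average with real coefficients $b_w$ and $b_0\ne0$.

Add $\epsilon w^{d-1}$ to $b_w$ for all $w\ge1$, with $d=d_g$ for $g$ and $d=d_f$ for $f$. Since $\sum_{w\ge1}w^{d-1}(w+h)^{d-1}\lesssim(1+h)^{2d-1}$, the autocovariance at lag $h$ changes by at most $C(h_0)\,\epsilon\,(1+h)^{2d-1}$.

For fixed $T$, $\mathcal I$ is continuous in the first $T$ autocovariances. Choose $h_0$ large and then $\epsilon$ small, so that $\mathcal I$ at most doubles and the stated variance and decay bounds hold. Use Gaussian innovations, and absorb $b_0$ into them so that $\psi(0)=1$. Then $w^{1-d}\psi(w)\to\epsilon/b_0\neq0$. $\square$

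**Lemma 1** (Moment bounds). *Assume (E) and (F). Let $x,y$ be factor series, possibly equal, with memory parameters $d,d'$.*

*(a) $\mathbb E\|\tilde x(\omega)\|^2$ is a trigonometric polynomial of degree less than $T$ whose $h$th coefficient is $O((1+|h|)^{2d-1})$. Moreover $\mathbb E\int\|\tilde x\|^4\lesssim TR(T,d)$.*

*(b) $\mathbb E\|\langle x,y\rangle-\mathbb E\langle x,y\rangle\|_F^2\lesssim R(T,(d+d')/2)$. The same holds with equal weights over $[T]$.*

*(c) $\mathbb E\|\tilde\varepsilon^{(s)}(\omega)\|^2\le C_0p_s/q_s$. If a series $v$ and a set $\Omega$ are jointly independent of $\varepsilon^{(s)}$, then*
$$\mathbb E\big[\|\langle\varepsilon^{(s)},v\rangle_\Omega\|_F^2\,\big|\,v,\Omega\big]\lesssim\|v\|_\eta^2\,\frac{p_s}{Tq_s}.$$

***Proof.*** It suffices to treat single coordinates of $x$, $y$ and $v$.

(a) The $h$th coefficient is $\sum_t\eta_{t+h}\eta_t\,\mathbb Ex_{t+h}x_t$, and $\sum_t\eta_{t+h}\eta_t\le1$. As $\tilde x(\omega)$ is linear in independent variables with bounded kurtosis, $\mathbb E|\tilde x|^4\lesssim(\mathbb E|\tilde x|^2)^2$. Apply Parseval's identity and (2.1).

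(b) Write $\langle x,y\rangle=\xi'Q\xi$ in terms of the independent standardized variables $\xi$. Its variance is at most a constant times
$$\|Q\|_F^2=\sum_{s,t}\eta_s^2\eta_t^2\,\mathbb E(x_sx_t)\,\mathbb E(y_sy_t).$$
Use $\eta_t^2\lesssim1/T$ and (2.1).

(c) By (E) and $\|M_{p_s}\|\le1$, any fixed $b_t$ satisfy $\mathbb E\|\sum_tb_t\varepsilon_t^{(s)}\|^2\le C_0(p_s/q_s)\sum_t|b_t|^2$. This gives the first claim. For the second, take $b_t=\eta_t\int_\Omega e^{-2\pi i\omega t}\,\overline{\tilde v(\omega)}\,d\omega$. Bessel's inequality gives $\sum_t|b_t|^2\lesssim\|v\|_\eta^2/T$. $\square$

**Lemma 2** (Principal components). *Assume (L), (E) and (F). Let $x^{(s)}=(\alpha',\alpha^{(s)\prime})'$ and $u=\langle\alpha,\alpha\rangle^{-1/2}\alpha$. With probability tending to one, the eigenvalues of $\langle x^{(s)},x^{(s)}\rangle$ lie in $[(2C_0)^{-1},2C_0]$. Moreover*
$$z^{(s)}=H_sx^{(s)}+W_s\varepsilon^{(s)},\qquad\|H_s\|=O_P(1),\qquad\|W_s\|^2p_s/q_s=O_P(\delta^2),$$
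*and there are $k_s\times r_1$ matrices $O_s$ with*
$$O_s'z^{(s)}=u+O_s'W_s\varepsilon^{(s)},\qquad\|W_s\varepsilon^{(s)}\|_\eta=O_P(\delta),\qquad O_s'O_s=I+O_P(\delta).$$

***Proof.*** The first claim follows from (F) and Lemma 1(b). By Lemma 1(c), $\|\varepsilon^{(s)}\|_\eta^2=O_P(p_s/q_s)=o_P(p_s^{\gamma\wedge\gamma_s})$. Apply Weyl's inequality and (L) to the matrix with columns $\eta_t\hat a_t^{(s)}$. This gives $\|W_s\|^2=O_P(p_s^{-(\gamma\wedge\gamma_s)})$, and hence both bounds involving $W_s$.

Set $H_s=W_s(A_{1s},A_{2s})$. Since $\langle z^{(s)},z^{(s)}\rangle=I$, we have $H_s\langle x^{(s)},x^{(s)}\rangle H_s'=I+O_P(\delta)$. So $H_s$ and $H_s^{-1}$ are $O_P(1)$. Take $O_s'=\langle\alpha,\alpha\rangle^{-1/2}(I_{r_1},0)H_s^{-1}$. The identity for $O_s'z^{(s)}$ follows, and
$$O_s'O_s=\langle O_s'z^{(s)},O_s'z^{(s)}\rangle=I+O_P(\delta).\qquad\square$$

**Lemma 3** (Cross-moments on a band). *Assume (F), and let $\alpha^{(m)}$ be second-order stationary on the block. There is a deterministic trigonometric polynomial $\varphi\ge0$, with $h$th coefficient $O((1+|h|)^{2d_f-1})$, such that for every $(v,\Omega)$ independent of $\alpha^{(m)}$,*
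$$\mathbb E\big[\|\langle\alpha^{(m)},v\rangle_\Omega\|_F^2\,\big|\,v,\Omega\big]\lesssim\frac1T\int_\Omega\|\tilde v\|^2\varphi .$$

***Proof.*** Take one coordinate $f$ of $\alpha^{(m)}$ and one coordinate of $v$. The covariance matrix of $f$ on the block is Toeplitz, so $\mathbb Ef_sf_t=\int e^{2\pi i\lambda(s-t)}d\mu(\lambda)$ for a positive measure $\mu$.

For the triangular taper, $|\sum_t\eta_te^{2\pi ixt}|=\eta_\ell F(x)$, where $F(x)=\sum_{|h|<\ell}(1-|h|/\ell)e^{2\pi ihx}$ is the Fejér kernel. Put $\chi=1_\Omega\overline{\tilde v}$. The conditional second moment of $\langle f,v\rangle_\Omega$ equals
$$\int\Big|\int\chi(\omega)\sum_t\eta_te^{2\pi i(\lambda-\omega)t}d\omega\Big|^2d\mu(\lambda)\le\eta_\ell^2\int(F*|\chi|)^2d\mu\le\eta_\ell^2\int|\chi|^2\,(F*\mu).$$
The last step is Jensen's inequality, since $F\ge0$ and $\int F=1$.

The coefficients of $F*\mu$ are $(1-|h|/\ell)_+\mathbb Ef_{t+h}f_t$, and $\eta_\ell^2\lesssim1/T$. Let $\varphi$ be the sum of $F*\mu$ over the coordinates of $\alpha^{(m)}$. $\square$
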